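\documentclass[11pt,a4paper]{article}
\usepackage[margin=28mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\calF}{\mathcal F}
\newcommand{\calC}{\mathcal C}
\newcommand{\calD}{\mathcal D}
\newcommand{\calL}{\mathcal L}
\newcommand{\calO}{\mathcal O}
\newcommand{\calZ}{\mathcal Z}
\newcommand{\Pol}{\mathrm{Pol}}
\newcommand{\tx}{\tilde x}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
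\newcommand{\supp}{\operatorname{supp}}
\newcommand{\KL}{\operatorname{KL}}

\title{Condensation of Wide Neural Networks under $\mu$P:\\
Every Stationary Point Is a Sparse Dictionary\\ of Polylogarithmic Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
We prove four results on the number of distinct neurons in a two-layer $\tanh$ network trained with weight decay under the Maximal Update Parametrization. The input dimension $d$ and the weight decay are fixed, and the loss is squared or logistic.

First, for $n$ independent examples with noisy labels and an input density bounded below on a ball, with probability at least $1-1/n$, \emph{every} stationary point at \emph{every} finite or infinite width has at most $C(\log n)^{8(d+1)^2}$ distinct neurons. The neurons coincide exactly, and the bound includes saddle points and spurious local minima. By comparison, the representer theorem gives $n+1$ neurons for one global minimizer.

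Second, the number stays finite with infinitely many examples. After an arbitrary target is perturbed by a rough Gaussian field of size $\tau$, the stationary points of the population objective almost surely have a uniformly bounded number of neurons. With high probability the bound is polylogarithmic in $1/\tau$.

Third, gradient flow condenses onto such a dictionary from every initialization, with an approach time that does not depend on the width.

Fourth, for $d\ge2$ there is an analytic target whose population minimizers have infinitely many neurons and whose empirical minimizers have at least $c\log n$. So the perturbation cannot be omitted, and polylogarithmic growth is correct up to the exponent.

\paragraph*{Keywords.} Feature learning; $\mu$P; mean-field neural networks; weight decay; condensation; sparse dictionaries; smoothed analysis.

\paragraph*{MSC 2020 classification.} Primary: 68T07. Secondary: 49Q22, 14P10, 32A60, 62J02.

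\section{Introduction}

\subsection{The structural gap}
Under the Maximal Update Parametrization ($\mu$P), a two-layer network is an average of neurons, and its state is a probability measure on the parameter space of one neuron \citep{mei,cb,yh}. The width may be infinite. A basic question about feature learning is how many different features such a network has when training ends.

\citet{xod} proposes that the long-time limit is a finite dictionary, whose size is logarithmic in the regularization for analytic targets. That paper works at positive temperature, where the limit law has a density, so its dictionary represents the prediction and is not the set of trained neurons. It lists the estimation of the dictionary size and the removal of the Langevin noise as open problems.

Three difficulties arise when one counts the trained neurons themselves. Convexity arguments describe global minimizers, whereas training may stop at any stationary point. Those arguments allow one neuron per example, which gives no information about the population risk. Finally, a network can be extremely close to a small one and still contain a continuum of distinct neurons, so approximation theory does not bound the count.

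\subsection{The contribution}
Let $S^\ast$ be the supremum of the number of distinct neurons over all stationary points of all widths.

Theorem~\ref{thm:A} bounds $S^\ast$ by a power of $\log n$. The regression function may be any bounded measurable function. No teacher network or nondegeneracy condition is assumed, and the only randomness is that of the sample. Binary labels are allowed.

Theorem~\ref{thm:B} treats the population risk. It shows that $S^\ast<\infty$ for almost every target, with a bound that is polylogarithmic in the inverse size of the perturbation.

Theorem~\ref{thm:C} applies these bounds to noiseless gradient flow and to the zero-temperature limit of mean-field Langevin training.

Theorem~\ref{thm:D} gives the lower bounds: $S^\ast=\infty$ for one analytic target, and $S^\ast\ge c\log n$ on samples from it.

The results concern $\tanh$ networks with one hidden layer. The constants depend on $d$ and on the weight decay, and we have not optimized the exponent.

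\subsection{The spare equation}
The neurons of a stationary network are critical points of one analytic function of $p=d+1$ variables, determined by the residual. A polynomial approximation of this function has few isolated critical points. If the function has many more, Rouch\'e's theorem forces a continuum of approximate critical points that leaves the real domain.

On this continuum the function is almost constant. Each point on it contributes $p$ unknowns and $p+1$ equations: $p$ for the gradient and one for the common value. Thus $k$ points give $k-1$ spare equations on the residual. Noise makes these equations so unlikely that we can take a union bound over all bounded networks.

The equations are very badly conditioned, and a net over the positions of the $k$ points would be too large. We instead cover the family of their solution spaces by counting sign patterns of polynomials. The conditioning then enters only through the degree.

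\subsection{Relation to the literature}
The existence of a global minimizer with at most $n+1$ neurons follows from Carath\'eodory's theorem; see \citet{rosset} and \citet{bach}. For ReLU networks on a finite sample, \citet{ddb} prove that minimizers are finitely supported. \citet{skm} and \citet{ljm} prove a collapse of the effective width under noisy training, in one and in several dimensions. The ReLU problem has a combinatorial structure, since a finite sample admits finitely many activation patterns. That structure is absent for smooth activations and for the population risk. Condensation from small initialization was studied by \citet{mbg} and \citet{lxmz}.

In sparse optimization over measures, \citet{dp} prove stability of the support near a sparse signal under a nondegeneracy condition, and \citet{chizat} assumes a finitely supported nondegenerate minimizer. We know of no earlier polylogarithmic bound for general noisy data, even for global minimizers, and of no earlier finiteness theorem for all stationary points of a generic population risk.

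Several ingredients of the proof are borrowed. Controlling near-critical values by polynomial approximation is due to \citet{yomdin}; we use the version of \citet{donaldson}. Sign-pattern counting goes back to \citet{warren}; we use the bound of \citet{bpr}. Separating $\tanh$ neurons by their complex poles is an idea of \citet{fefferman}, which we make quantitative. The small-ball estimate uses the Fourier method of \citet{esseen}. No result of \citet{xod} is used.

\subsection{Organization}
Section~\ref{sec:notation} gives the setting and hypotheses. Sections~\ref{sec:A}--\ref{sec:D} prove the four theorems, and Section~\ref{sec:open} lists open problems. Appendix~\ref{app:aux} states the external results. Appendix~\ref{app:ident} proves the identifiability estimate.

\section{Notation, \texorpdfstring{$\mu$P}{muP}, and the mean-field setup}\label{sec:notation}

\subsection{Architecture and objective}
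Let $B$ be the closed unit ball of $\R^d$, $d\ge1$. Put $p=d+1$, $\tx=(x,1)$ and $\sigma=\tanh$. A neuron is $\theta=(u,a)$, where $u=(w,b)\in\R^p$ and $a\in\R$. A network is a probability measure $\mu$ on $\R^{d+2}$ with finite second moment, and it computes
\[
f_\mu(x)=\int a\,\sigma(u\cdot\tx)\,d\mu(\theta).
\]
Width $N$ corresponds to $\mu^N=N^{-1}\sum_{j\le N}\delta_{\theta_j}$.

Let $\rho$ be a probability measure on $B$, let $H=L^2(\rho)$ with norm $\|\cdot\|$, and let $y\in H$. For $\lambda>0$ the objective is
\begin{equation}\label{eq:F}
\calF(\mu)=\int\big(\Lambda(f_\mu)-yf_\mu\big)\,d\rho+\frac\lambda2\int|\theta|^2\,d\mu .
\end{equation}
Here $\Lambda(z)=z^2/2$ gives the squared loss up to a constant, and $\Lambda(z)=\log(1+e^z)$ gives the logistic loss. In both cases $\varphi=\Lambda'$ is $1$-Lipschitz.

\subsection{Stationary points and dictionary size}
Define the residual, its correlation with a neuron, and the first variation of $\calF$ by
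\[
r_\mu=y-\varphi(f_\mu),\qquad g_r(u)=\int r(x)\sigma(u\cdot\tx)\,d\rho(x),\qquad
V_\mu(\theta)=-a\,g_{r_\mu}(u)+\frac\lambda2|\theta|^2 .
\]
Gradient flow with the $\mu$P learning rate is
\begin{equation}\label{eq:flow}
\dot\theta_j=-N\nabla_{\theta_j}\calF(\mu^N)=-\nabla V_{\mu^N}(\theta_j).
\end{equation}

\begin{definition}[Dictionary size]
A network $\mu$ is \emph{stationary} if $\nabla V_\mu=0$ on $\supp\mu$, that is, if
\begin{equation}\label{eq:stat}
g_{r_\mu}(u)=\lambda a,\qquad a\nabla g_{r_\mu}(u)=\lambda u\qquad\text{on }\supp\mu .
\end{equation}
The dictionary size is $S^\ast(\rho,y)=\sup\{\#\supp\mu:\mu\text{ is stationary}\}$.
\end{definition}

By \eqref{eq:flow}, every critical point of every finite-width objective is stationary. Since $\Lambda\ge0$ and $|f_\mu|\le\int|a|\,d\mu$, the objective is bounded below and its sublevel sets have bounded second moments. On such sets the loss term is weakly continuous and the penalty is weakly lower semicontinuous. Hence global minimizers exist. A global minimizer is concentrated on the minima of $V_\mu$, so it is stationary.

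\subsection{Hypothesis labels}
\paragraph{H1. Inputs.} The input law $\rho_X$ is supported in $B$ and has a density bounded below on $B$ by a positive constant.

\paragraph{H2. Noisy labels.} The label is $f^\ast(x)+\varepsilon$. For some $K,v>0$, almost surely,
\[
|f^\ast(x)|\le K,\qquad \E[\varepsilon\mid x]=0,\qquad \E[\varepsilon^2\mid x]\ge v,\qquad \E[e^{\varepsilon^2/K^2}\mid x]\le2 .
\]
Examples are additive Gaussian noise, and labels in $\{0,1\}$ whose conditional probabilities are bounded away from zero.

\paragraph{H3. Rough perturbation.} $\xi$ is a centered Gaussian element of $L^2(\rho_X)$ whose Cameron--Martin space contains $C^s(B)$ continuously, for some integer $s\ge0$. Every Mat\'ern field has this property, because its Cameron--Martin space is a Sobolev space.

\subsection{Conventions}
Positive constants $c,C$ may change from line to line. They depend only on $d$, $\lambda$, the constants in the hypotheses, and the parameters $Y,\beta$ below. On $\CC^p$ the product $u\cdot u'$ is bilinear, $|u|$ is the Hermitian norm, and $\nabla$ is the holomorphic gradient. The space of real polynomials of degree at most $D$ on $\R^d$ is $\Pol_D$. The orthogonal projection of $H$ onto a subspace $E$ is $\Pi_E$, and $\Pi_D=\Pi_{\Pol_D}$.

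\section{Theorem A: polylogarithmic dictionaries on noisy data}\label{sec:A}

\begin{theorem}[Condensation of all stationary points]\label{thm:A}
Let $(x_i,y_i)_{i\le n}$ be independent examples from a law satisfying H1 and H2. Let $\rho_n=n^{-1}\sum_i\delta_{x_i}$ and $y(x_i)=y_i$. For either loss there are $C$ and $n_0$ such that, for $n\ge n_0$, with probability at least $1-1/n$,
\[
S^\ast(\rho_n,y)\le C(\log n)^{8(d+1)^2}.
\]
\end{theorem}

Both this theorem and its population version follow from the next statement.

\begin{proposition}[Anti-concentration bounds the dictionary]\label{prop:main}
Fix $Y,\beta\ge1$. There are $\alpha,k_0\ge1$, depending only on $d,\lambda,Y,\beta$, with the following property. Let $\rho$ be a probability measure on $B$ and let $y=f^\ast+\tau\xi$, where $f^\ast\in H$ is fixed, $\xi\in H$ is random and $0<\tau\le1$. Let $k\ge k_0\log^{d+1}(e/\tau)$ be an integer and put $D=k^8$. Assume:
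\begin{enumerate}[label=(\alph*)]
\item $\sup_B|Q|\le D^\beta\|Q\|$ for every $Q\in\Pol_D$;
\item $\PP(\|\Pi_E\xi-o\|\le\delta)\le(D^\beta\delta)^j$ for every subspace $E\subset\Pol_D$ of dimension $j\le D$, every $o\in E$ and every $\delta\ge D^{-\alpha}$.
\end{enumerate}
Then, outside an event of probability at most $e^{-k}$, the inequalities $\|y\|+1\le Y$ and $\|\Pi_D\xi\|\le D^\beta$ together imply $S^\ast(\rho,y)\le(2D)^p$.
\end{proposition}

\subsection{Reduction to critical points}
Put
\[
R=1+4Y^2/\lambda^2,\qquad \calD=\{u\in\CC^p:|u|\le R,\ |\im u|\le1/8\},\qquad W_r(u)=g_r(u)^2-\lambda^2u\cdot u .
\]
For $|\im z|\le\pi/4$ we have $|\sigma(z)|\le1$ and $|\sigma'(z)|\le2$. If $\|r\|\le Y$ and $|\im u|\le1/8$, it follows that $|g_r|\le Y$ and $|\nabla g_r|\le3Y$. Therefore
\begin{equation}\label{eq:far}
|\nabla W_r(u)|\ge2(\lambda^2|u|-3Y^2)\ge2\qquad\text{if also }|u|\ge R .
\end{equation}

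The Bernstein--Walsh theorem and Cauchy's estimates give polynomials $\sigma_D$ of degree at most $D$ with
\begin{equation}\label{eq:approx}
\max_{0\le i\le2}|\sigma_D^{(i)}(z)-\sigma^{(i)}(z)|\le Ce^{-cD}\qquad(|\re z|\le2R,\ |\im z|\le1/2).
\end{equation}
By symmetrizing, we take $\sigma_D$ odd with real coefficients. Let $g_{r,D}$ be $g_r$ with $\sigma_D$ in place of $\sigma$, and let $P_r=g_{r,D}^2-\lambda^2u\cdot u$. This is a polynomial of degree at most $2D$.

Let $\calC$ be the set of functions $f_\mu$ with $\mu$ supported in $\{|u|\le R,\ |a|\le Y/\lambda\}$.

\begin{lemma}[A priori bounds]\label{lem:apriori}
Let $\|y\|+1\le Y$ and let $\mu$ be stationary. Then $\|r_\mu\|\le Y$, $f_\mu\in\calC$, and $\#\supp\mu$ is at most the number of real critical points of $W_{r_\mu}$. For $0<t\le1$, the class $\calC$ has a $t$-net in the supremum norm on $B$ with at most $\exp(C\log^{d+1}(e/t))$ elements.
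\end{lemma}
\begin{proof}
For the logistic loss, $\|r_\mu\|\le\|y\|+1$. For the squared loss, multiply the first equation in \eqref{eq:stat} by $a$ and integrate. This gives $\langle r_\mu,f_\mu\rangle\ge0$, so $\|r_\mu\|\le\|r_\mu+f_\mu\|=\|y\|$.

By \eqref{eq:stat}, on $\supp\mu$ the coordinate $a=g_{r_\mu}(u)/\lambda$ is determined by $u$, and $\nabla W_{r_\mu}(u)=0$. Hence $|a|\le Y/\lambda$, and $|u|<R$ by \eqref{eq:far}.

By \eqref{eq:approx}, each $f\in\calC$ is within $t/2$ of a polynomial of degree $\ell\le C\log(e/t)$ that is bounded by $C$ on $B$. These polynomials lie in a ball of a normed space of dimension at most $(\ell+1)^d$. That ball has a $t/2$-net of size $(C/t)^{(\ell+1)^d}$.
\end{proof}

\subsection{Many critical points force a complex continuum}

\begin{lemma}[Dichotomy]\label{lem:continuum}
Let $\|r\|\le Y$ and $D\ge C$. Suppose that $W_r$ has more than $(2D)^p$ real critical points, possibly infinitely many. Then there is a connected set $\Gamma\subset\calD$ on which $|\im u|$ takes every value in $[0,1/8]$, and such that
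\begin{equation}\label{eq:Gamma}
|\nabla P_r(u)|+|P_r(u)-P_r(u')|\le Ce^{-cD}\qquad(u,u'\in\Gamma).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:approx} there is $\eta=Ce^{-cD}<1$ with $|\nabla P_r-\nabla W_r|\le\eta/2$ on $\calD$. By \eqref{eq:far}, each real critical point of $W_r$ lies in the open set $\{u\in\operatorname{int}\calD:|\nabla P_r|<\eta\}$. Consider the components $U$ of this set that contain such a point.

Suppose that all of them have closure in $\operatorname{int}\calD$. Then $|\nabla P_r|=\eta>|\nabla P_r-\nabla W_r|$ on each $\partial U$. By Rouch\'e's theorem (A1), the two gradients have finitely many zeros in $U$, with the same total multiplicity. By B\'ezout's inequality, the sum of these multiplicities over all $U$ is at most $(2D)^p$. This contradicts the hypothesis.

So the closure $\Gamma$ of some $U$ meets $\partial\calD$. By \eqref{eq:far} it avoids $\{|u|=R\}$, so it meets $\{|\im u|=1/8\}$. It is connected and contains a real point, so $|\im u|$ takes every intermediate value.

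Apply (A2) to the real polynomial $|\nabla P_r|^2/\eta^2$ on the ball of radius $R$ in $\R^{2p}$. It covers $\Gamma$ by $CD^C$ sets, on each of which $P_r$ varies by at most $CD^C\eta$. The images of $\Gamma$ under $\re P_r$ and $\im P_r$ are intervals, so their lengths are at most $CD^{2C}\eta$. Decreasing $c$ gives \eqref{eq:Gamma}.
\end{proof}

\subsection{A continuum forces an overdetermined system}
We need the following quantitative form of identifiability, proved in Appendix~\ref{app:ident}.

\begin{lemma}[Quantitative identifiability]\label{lem:ident}
Fix $\omega>0$. Let $J\ge2$, $0<\gamma\le1$, and let $v_j=(w_j,b_j)\in\calD$, $j\le J$, satisfy
\[
|w_j|\ge\omega,\qquad \big||w_j|-|w_l|\big|\le\frac{\omega}{32J},\qquad |v_j\pm v_l|\ge\gamma\quad(j\ne l).
\]
For $c_j\in\CC$ and $e_j\in\CC^p$, the function $F(x)=\sum_j\big[c_j\sigma(v_j\cdot\tx)+(e_j\cdot\tx)\sigma'(v_j\cdot\tx)\big]$ satisfies
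\[
\sup_B|F|\ge\exp\big(-CJ^3\log(2/\gamma)\big)\max_j\max(|c_j|,|e_j|),
\]
where $C$ depends only on $d,R,\omega$.
\end{lemma}

\begin{definition}[Configurations]
A configuration of type $2$ is a point $z=(u_1,a_1,\dots,u_k,a_k,\kappa)$ of $\CC^{k(p+1)+1}$ with
\begin{equation}\label{eq:quadric}
a_j^2=\kappa+u_j\cdot u_j\qquad(j\le k).
\end{equation}
A configuration of type $1$ is such a point with all $u_j,a_j$ purely imaginary and $\kappa$ real. With $z$ we associate the following equations in the unknown $h\in H$:
\begin{equation}\label{eq:system}
g_{h,D}(u_j)=\lambda a_j,\qquad a_j\nabla g_{h,D}(u_j)=\lambda u_j\qquad(j\le k).
\end{equation}
In type $2$ we take their real and imaginary parts. In type $1$ both sides are purely imaginary, and we take the imaginary parts. In type $\iota$ this gives a real system $M_zh=t_z$ with $q_\iota=\iota k(p+1)$ rows. We call $z$ \emph{regular} if the rows are linearly independent, and we denote the solution set by $\calL_z\subset H$.
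\end{definition}

The configurations of type $\iota$ form a real algebraic set $\calZ_\iota\subset\R^{q_\iota+\iota}$. Its projection onto $(u_1,\dots,u_k,\kappa)$ has finite fibers, so
\begin{equation}\label{eq:spare}
\dim\calZ_\iota\le\iota(kp+1)=q_\iota-\iota(k-1).
\end{equation}
Each row of $M_z$ is an element of $\Pol_D$ whose coefficients are polynomials in $z$ of degree at most $D$. Type $1$ is needed because $\sigma$ is odd: at imaginary points, half of the real equations are trivial.

\begin{lemma}[Spare equations]\label{lem:system}
Let $k\ge C$ and $D=k^8$, and assume (a). If $\|r\|\le Y$ and $W_r$ has more than $(2D)^p$ real critical points, then $\dist(r,\calL_z)\le e^{-k}$ for a regular configuration $z$ of type $1$ or $2$.
\end{lemma}
\begin{proof}
Let $\Gamma$ be given by Lemma~\ref{lem:continuum}.

\emph{Step 1: avoiding constant neurons.} We claim that there is a constant $\omega>0$ such that the values of $|\im u|$ on $\Gamma\cap\{|w|\le2\omega\}$ have Lebesgue measure at most $1/32$.

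Put $m=\int r\,d\rho\in[-Y,Y]$ and $\psi_m(b)=m^2\sigma(b)\sigma'(b)-\lambda^2b$. Then $\partial_bW_r(w,b)=2\psi_m(b)+O(|w|)$ on $\calD$. So at the points in question,
\[
|\psi_m(b)|\le C(\omega+e^{-cD}),\qquad \big||\im u|-|\im b|\big|\le2\omega .
\]
No $\psi_{m_0}$ vanishes identically. Its finitely many zeros in $\{|b|\le R,\ |\im b|\le1/8\}$ can therefore be covered by open discs whose radii sum to at most $1/200$. The same discs cover $\{|\psi_m|\le t\}$ in that region, for small $t$ and $m$ near $m_0$. By compactness of $[-Y,Y]$, finitely many such families and one $t>0$ suffice for all $m$. The claim follows for small $\omega$ and large $D$.

\emph{Step 2: choosing points.} The remaining values $s\in[1/16,1/8]$ have measure at least $1/32$. For each of them choose a point of $\Gamma$ with $|\im u|=s$; it has $|w|>2\omega$. Sort these points by $|w|$ into at most $Ck$ intervals of length $\omega/(128k)$. In one class the values of $s$ have outer measure at least $c/k$. That class contains $2k$ points whose values of $|\im u|$ differ pairwise by at least $c/k^2$.

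If $k$ of these points have $|\re u|\ge e^{-k^4}$, call them $u_1,\dots,u_k$, and put $\iota=2$ and $\eta=Ce^{-cD}$. Otherwise take $k$ points with $|\re u|<e^{-k^4}$, replace each by $i\im u$, and call the results $u_1,\dots,u_k$. In that case put $\iota=1$ and $\eta=Ce^{-k^4}$. The first two derivatives of $P_r$ are bounded by $C$ on the convex set $\calD$. Hence in both cases
\[
|\nabla P_r(u_j)|+|P_r(u_j)-P_r(u_1)|\le\eta .
\]

\emph{Step 3: the configuration.} Put $\kappa=P_r(u_1)/\lambda^2$ and $a_j'=g_{r,D}(u_j)/\lambda$. Then
\[
a_j'\nabla g_{r,D}(u_j)=\lambda u_j+O(\eta),\qquad (a_j')^2=\kappa+u_j\cdot u_j+O(\eta).
\]
Since $|u_j|\ge1/16$, the first relation gives $c\le|a_j'|\le C$. So \eqref{eq:quadric} has a solution $a_j=a_j'+O(\eta)$. If $\iota=1$, then $\kappa$ is real and $a_j'$ is imaginary. Thus $\kappa+u_j\cdot u_j<0$, and $a_j$ is imaginary too. We have found $z\in\calZ_\iota$ with $|M_zr-t_z|\le C\sqrt k\,\eta$.

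\emph{Step 4: conditioning.} Take a real combination of the rows of $M_z$ with a unit coefficient vector. It has the form of the function $F$ in Lemma~\ref{lem:ident}, with $\sigma_D$ in place of $\sigma$ and with largest coefficient between $c/\sqrt k$ and $C$. The nodes $v_j$ are the $u_j$ if $\iota=1$, and the $u_j$ together with the $\bar u_j$ if $\iota=2$.

The conditions on $|w_j|$ hold by Step 2. Nodes with different indices are $c/k^2$-separated up to sign, because $|v\pm v'|\ge\big||\im v|-|\im v'|\big|$. In type $2$ we also have $|u_j-\bar u_j|\ge1/8$ and $|u_j+\bar u_j|\ge e^{-k^4}$. So Lemma~\ref{lem:ident} applies with $\gamma=c/k^2$ in type $1$ and $\gamma=e^{-k^4}$ in type $2$.

Replacing $\sigma$ by $\sigma_D$ costs at most $Cke^{-ck^8}$, and (a) converts the supremum norm into the norm of $H$. The least singular value of $M_z$ is therefore at least $e^{-Ck^3\log k}$ in type $1$, and at least $e^{-Ck^7}$ in type $2$. Thus $z$ is regular, and $\dist(r,\calL_z)$ is at most
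\[
C\sqrt k\,e^{-k^4+Ck^3\log k}\qquad\text{or}\qquad C\sqrt k\,e^{-ck^8+Ck^7}.
\]
Both are at most $e^{-k}$ for large $k$.
\end{proof}

\subsection{Noise avoids all the overdetermined systems}

\begin{lemma}[Uniform small-ball bound]\label{lem:count}
There is $\alpha=\alpha(d,\beta)$ with the following property. Let $k\ge C$, $D=k^8$ and $\delta=D^{-\alpha}$, and assume (a) and (b). For each fixed $h\in H$ and each type $\iota$, the event
\[
\|\Pi_D\xi\|\le D^\beta,\qquad \dist(h+\tau\xi,\calL_z)\le2\tau\delta\ \text{ for some regular }z\in\calZ_\iota
\]
has probability at most $D^{-k}$.
\end{lemma}
\begin{proof}
Write $q=q_\iota$; we may assume $q\le D$. Fix a basis of $\Pol_D$ that is orthonormal in $H$, and let $m\le(D+1)^d$ be its size. For regular $z$ put
\[
\Pi_z=M_z^\top(M_zM_z^\top)^{-1}M_z,\qquad o_z=\tau^{-1}M_z^\top(M_zM_z^\top)^{-1}(t_z-M_zh).
\]
Then $\Pi_z$ projects onto a $q$-dimensional subspace of $\Pol_D$ containing $o_z$, and
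\[
\dist(h+\tau\xi,\calL_z)=\tau\|\Pi_z\xi-o_z\|.
\]
On the event in the statement, the corresponding $z$ satisfies $\|o_z\|\le3D^\beta$. Call a regular $z$ with this property \emph{relevant}.

The $m^2+m$ entries of $(\Pi_z,o_z)$ are quotients $Q(z)/\Delta(z)$, where $\Delta=\det(M_zM_z^\top)$ is positive at regular points. Both $Q$ and $\Delta$ have degree at most $2qD$. Put $\zeta=\delta/(mD^\beta)$ and consider the polynomials
\[
Q-l\zeta\Delta,\qquad l\in\Z,\quad |l\zeta|\le4D^\beta,
\]
for all these numerators $Q$. There are at most $D^C/\delta$ of them. By (A3) and \eqref{eq:spare}, they have at most $D^{Ck}\delta^{-(q-\iota(k-1))}$ sign patterns on $\calZ_\iota$. The constants do not depend on $\alpha$.

For each pattern attained at a relevant point, fix one relevant representative. These choices do not depend on $\xi$. If $z'$ represents $z$, their entries differ by at most $\zeta$. On the event in the statement we therefore have
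\[
\|\Pi_{z'}\xi-o_{z'}\|\le2\delta+m\zeta D^\beta+\sqrt m\,\zeta\le4\delta .
\]
By (b), this has probability at most $(4D^\beta\delta)^q$ for each representative. The total probability is at most $D^{C_1k}\delta^{k-1}\le D^{C_1k}\delta^{k/2}$, with $C_1=C_1(d,\beta)$. Take $\alpha=2C_1+2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Take $\alpha$ and $\delta$ from Lemma~\ref{lem:count}. If $k_0$ is large, then $e^{-k}\le\tau\delta$, and Lemma~\ref{lem:apriori} gives a $\tau\delta$-net of $\calC$ with at most $e^k$ elements. Exclude the events of Lemma~\ref{lem:count} for both types and all $h=f^\ast-\varphi(f)$ with $f$ in the net. Their union has probability at most $2e^kD^{-k}\le e^{-k}$.

Suppose that $\|y\|+1\le Y$ and $\|\Pi_D\xi\|\le D^\beta$, and that a stationary $\mu$ has $\#\supp\mu>(2D)^p$. Lemmas~\ref{lem:apriori} and \ref{lem:system} give a regular $z$ with $\dist(r_\mu,\calL_z)\le\tau\delta$. Choose $f$ in the net within $\tau\delta$ of $f_\mu$. Since $\varphi$ is $1$-Lipschitz, $\dist(f^\ast-\varphi(f)+\tau\xi,\calL_z)\le2\tau\delta$. This is one of the excluded events.
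\end{proof}

\subsection{Proof of Theorem~\ref{thm:A}}\label{sec:proofA}
We apply Proposition~\ref{prop:main} conditionally on the inputs, which are almost surely distinct. Take
\[
\tau=n^{-1/2},\quad \xi(x_i)=\sqrt n\,\varepsilon_i,\quad \beta=d+1,\quad Y=2K+1,\quad k=\lceil k_0\log^{d+1}(e\sqrt n)\rceil .
\]
Then $D=k^8$ is polylogarithmic in $n$, and $(2D)^p\le C(\log n)^{8(d+1)^2}$.

\emph{Condition (a).} Cover $B$ by $CD^{2d}$ balls of radius $1/(4D^2)$ centered in $B$. By H1 and Chernoff's bound, with probability $1-o(1/n)$ each has $\rho_n$-mass at least $cD^{-2d}$. Let $Q\in\Pol_D$, and take one of these balls that contains a maximizer of $|Q|$ on $B$. By Markov's inequality (A4), $|Q|\ge\frac12\sup_B|Q|$ on its intersection with $B$. Hence $\|Q\|\ge cD^{-d}\sup_B|Q|$, which gives (a) for large $n$.

\emph{Condition (b).} Identify $E$ isometrically with $\R^j$, and let $Q_t\in E$ correspond to $t\in\R^j$. For $X=\Pi_E\xi$ we have
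\[
t\cdot X=n^{-1/2}\sum_i\varepsilon_iQ_t(x_i),\qquad n^{-1}\sum_iQ_t(x_i)^2=|t|^2,\qquad |Q_t(x_i)|\le D^\beta|t| .
\]
By H2 and Taylor's formula, $|\E[e^{is\varepsilon}\mid x]|\le e^{-vs^2/4}$ for $|s|\le c$. So $|\E e^{it\cdot X}|\le e^{-v|t|^2/4}$ for $|t|\le T:=c\sqrt n/D^\beta$. Let $G$ be an independent standard Gaussian vector in $\R^j$. Then
\begin{align*}
\PP(|X-o|\le\delta)&\le\sqrt e\,\E e^{-|X-o|^2/(2\delta^2)}=\sqrt e\,\E e^{iG\cdot(X-o)/\delta}\\
&\le\sqrt e\,\big(\E e^{-v|G|^2/(4\delta^2)}+\PP(|G|>T\delta)\big)
\le\sqrt e\,\big((2\delta^2/v)^{j/2}+2^{j/2}e^{-T^2\delta^2/4}\big).
\end{align*}
For $\delta\ge D^{-\alpha}$ and large $n$ we have $T^2\delta^2\ge\sqrt n$. Since $j\le D$, the second term in the last parenthesis is at most $\delta^j$. This proves (b).

\emph{The two inequalities.} By H2, $n^{-1}\sum_i\varepsilon_i^2\le K^2$ with probability at least $1-(2/e)^n$, and then $\|y\|+1\le Y$. In an orthonormal basis, the at most $(D+1)^d$ coordinates of $\Pi_D\xi$ are sub-Gaussian with constant $CK$. Hence $\PP(\|\Pi_D\xi\|>D^\beta)\le CD^de^{-cD^2}$.

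All these failure probabilities, and $e^{-k}$, are $o(1/n)$. \qed

\section{Theorem B: finite dictionaries for the population risk}\label{sec:B}

\begin{theorem}[Finiteness for almost every target]\label{thm:B}
Assume H1 and H3, and let $f^\ast\in L^2(\rho_X)$ be arbitrary. For every $\tau\in(0,1]$,
\[
S^\ast(\rho_X,f^\ast+\tau\xi)<\infty\qquad\text{almost surely.}
\]
There are $C$ and $\tau_0>0$, which may also depend on $\|f^\ast\|$ and the law of $\xi$, such that for $\tau\le\tau_0$, with probability at least $1-\tau$,
\[
S^\ast(\rho_X,f^\ast+\tau\xi)\le C\big(\log(1/\tau)\big)^{8(d+1)^2}.
\]
In particular, the targets with $S^\ast<\infty$ are dense in $L^2(\rho_X)$.
\end{theorem}
\begin{proof}
The argument for (a) in Section~\ref{sec:proofA} gives $\sup_B|Q|\le CD^d\|Q\|$ on $\Pol_D$, now for every $D\ge1$. Let $\|\cdot\|_\xi$ be the Cameron--Martin norm. By H3 and Markov's inequality, $\|Q\|_\xi\le CD^{2s+d}\|Q\|$. The standard deviation of $\langle\xi,Q\rangle$ is therefore
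\[
\sup_{\|h\|_\xi\le1}\langle h,Q\rangle\ge\frac{\|Q\|^2}{\|Q\|_\xi}\ge cD^{-2s-d}\|Q\| .
\]
Bounding the Gaussian density of $\Pi_E\xi$ by its maximum gives
\[
\PP(\|\Pi_E\xi-o\|\le\delta)\le(CD^{2s+d}\delta)^{\dim E}\qquad(\delta>0).
\]
So (a) and (b) hold with $\beta=2s+d+1$ for all large $D$.

Fix $Y$ and let $k\to\infty$ in Proposition~\ref{prop:main}. Since $\|\Pi_D\xi\|\le\|\xi\|$, we get $S^\ast<\infty$ almost surely on $\{\|y\|+1\le Y\}$. A union over integers $Y$ proves the first claim.

For the second, take $Y=\|f^\ast\|+2$ and $k=\lceil k_0\log^{d+1}(e/\tau)\rceil$. The failure probability is at most $e^{-k}+\PP(\|\xi\|>D^\beta)+\PP(\|\xi\|>1/\tau)$. The norm $\|\xi\|$ has Gaussian tails, so this is at most $\tau$ for small $\tau$.
\end{proof}

\section{Theorem C: condensation under training}\label{sec:C}

Put $I(\mu)=\int|\nabla V_\mu|^2d\mu$. The flow \eqref{eq:flow} and the mean-field Wasserstein gradient flow satisfy the energy identity
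\begin{equation}\label{eq:energy}
\calF(\mu_0)-\calF(\mu_t)=\int_0^tI(\mu_s)\,ds .
\end{equation}

\begin{theorem}[Training selects a sparse dictionary]\label{thm:C}
Suppose that $S^\ast=S^\ast(\rho,y)$ is finite, as in Theorems~\ref{thm:A} and \ref{thm:B}. Let $\mathcal A$ be the set of networks with at most $S^\ast$ distinct neurons.
\begin{enumerate}[label=(\roman*)]
\item For every width and every initialization, the flow \eqref{eq:flow} converges to a network in $\mathcal A$.
\item For all $\epsilon>0$ and $F_0\in\R$ there is $T<\infty$ with the following property. Every curve satisfying \eqref{eq:energy} with $\calF(\mu_0)\le F_0$ spends total time at most $T$ at quadratic Wasserstein distance more than $\epsilon$ from $\mathcal A$. The same $T$ applies to all widths, including infinite width.
\item Let $\pi$ be the standard Gaussian law on $\R^{d+2}$, and let $\mu^\vartheta$ minimize $\calF+\vartheta\KL(\cdot\|\pi)$. As the temperature $\vartheta$ tends to zero, the laws $\mu^\vartheta$ are tight and all their weak limit points lie in $\mathcal A$.
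\end{enumerate}
\end{theorem}
\begin{proof}
(i) The width-$N$ objective is real-analytic and coercive. The trajectory is bounded, so it converges to a critical point by (A5). The limit is a stationary network.

(ii) We claim that $I$ has a positive lower bound $I_0$ on the networks with $\calF\le F_0$ at distance more than $\epsilon$ from $\mathcal A$. Then \eqref{eq:energy} gives $T=(F_0-\inf\calF)/I_0$.

Otherwise take such networks $\mu_m$ with $I(\mu_m)\to0$. Their second moments, and hence their residuals, are bounded. From $\nabla V_\mu=(\lambda u-a\nabla g_{r_\mu},\ \lambda a-g_{r_\mu})$ we get $|\theta|\le C'(1+|\nabla V_{\mu_m}(\theta)|)$, with $C'$ independent of $m$. Hence
\[
\int_{|\theta|>2C'}|\theta|^2d\mu_m\le4C'^2I(\mu_m)\to0 .
\]
A subsequence therefore converges in Wasserstein distance to some $\mu$. Along it, $r_{\mu_m}\to r_\mu$ in $H$ and $\nabla V_{\mu_m}\to\nabla V_\mu$ locally uniformly. Thus $I(\mu)=0$ and $\mu\in\mathcal A$, a contradiction.

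(iii) For every network $\nu$ we have $\calF(\mu^\vartheta)\le\calF(\nu)+\vartheta\KL(\nu\|\pi)$. Taking for $\nu$ a small Gaussian smoothing of a global minimizer shows that $\calF(\mu^\vartheta)\to\min\calF$. The second moments are therefore bounded. By lower semicontinuity, each weak limit point is a global minimizer, so it is stationary.
\end{proof}

\section{Theorem D: lower bounds on the dictionary size}\label{sec:D}

\begin{theorem}[Perturbation and logarithmic growth are necessary]\label{thm:D}
Let $d\ge2$ and $\lambda>0$, let $\rho_X$ be uniform on $B$, and use the squared loss. There is a real-analytic radial function $f^\ast$ with these properties.
\begin{enumerate}[label=(\roman*)]
\item No global minimizer of the population objective with $y=f^\ast$ is finitely supported.
\item Under H2, for large $n$ and with probability at least $1-1/n$, every global minimizer of the empirical objective has at least $c\log n$ distinct neurons.
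\end{enumerate}
\end{theorem}

\subsection{A target whose minimizer is a sphere of neurons}
Let $r$ be a multiple of $|x|^2-\int|x|^2d\rho_X$. Since $\tanh$ neurons span a dense subspace of $L^2(\rho_X)$ \citep{pinkus}, $g_r$ is not identically zero. Choose the multiple so large that $W_r$ is positive somewhere on $\R^p$, and let $(w_0,b_0)$ be a maximizer of $W_r$. Then $a_0=g_r(w_0,b_0)/\lambda$ is nonzero. We have $w_0\ne0$ because $r$ has mean zero, and $b_0\ne0$ because $r$ is even.

Let $\mu^\circ$ be the uniform law on $\{(w,b_0,a_0):|w|=|w_0|\}$. Put $f^\circ=f_{\mu^\circ}$ and $f^\ast=f^\circ+r$. For $y=f^\ast$, the residual of $\mu^\circ$ is $r$. We have $\min_aV_{\mu^\circ}(u,a)=-W_r(u)/(2\lambda)$, and $g_r$ is invariant under rotations of $w$. So $\mu^\circ$ is supported on the minima of $V_{\mu^\circ}$, and for every $\mu$,
\begin{equation}\label{eq:growth}
\calF(\mu)-\calF(\mu^\circ)=\int V_{\mu^\circ}\,d(\mu-\mu^\circ)+\tfrac12\|f_\mu-f^\circ\|^2\ge\tfrac12\|f_\mu-f^\circ\|^2 .
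\end{equation}
Fix $Y\ge\|f^\ast\|+1$, with $Y\ge2K+1$ in case (ii). Then $f^\circ\in\calC$.

\begin{lemma}[Approximation of the sphere]\label{lem:ring}
If $f\in\calC$ is a linear combination of $S$ neurons, then $\|f-f^\circ\|_{L^2(\rho_X)}\ge e^{-C(S+1)}$.
\end{lemma}
\begin{proof}
Put $h=f-f^\circ$ and $\epsilon=\|h\|$. A subscript $2m$ denotes the homogeneous Taylor component of degree $2m$ at the origin.

The function $h$ is bounded and Lipschitz on $B$, with constants $C$, so $\sup_B|h|\le C\epsilon^{2/(d+2)}$. For a real unit vector $x$, the function $t\mapsto h(tx)$ is holomorphic and bounded by $C$ on $|\im t|\le1/(2R)$. The two-constants theorem bounds it by $C\epsilon^c$ on a fixed disc about zero. Cauchy's estimates then give
\begin{equation}\label{eq:cauchy}
\sup_{|x|=1}|h_{2m}(x)|\le C^m\epsilon^c\qquad(m\ge1).
\end{equation}

Write $\sigma(b_0+t)=\sum_jT_jt^j$. The poles nearest to zero are $t_0=-b_0+i\pi/2$ and $\bar t_0$, each with residue one. So $T_{2m}=-2\re t_0^{-2m-1}+o(|t_0|^{-2m})$. Since $b_0\ne0$, the number $t_0^2$ is not real. Hence among any two consecutive large $m$, one has $|T_{2m}|\ge c^m$.

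For $w$ uniform on the sphere of radius $|w_0|$,
\[
f^\circ_{2m}(x)=a_0T_{2m}\E(w\cdot x)^{2m}=:c_m|x|^{2m},\qquad |c_m|\ge|a_0T_{2m}|\,(|w_0|^2/d)^m .
\]
We can therefore fix $m\ge1$ with $S\le m\le S+C$ and $|c_m|\ge e^{-Cm}$.

Restrict to the circle $x=(\cos\phi,\sin\phi,0,\dots,0)$. For a function $q$ on this circle, with Fourier coefficients $\widehat q$, define the matrix
\[
\mathsf T(q)_{ll'}=4^m\binom{2m}{m+l-l'}^{-1}\widehat q\big(2(l-l')\big),\qquad 0\le l,l'\le m .
\]
The matrix of $\cos^{2m}(\phi-\phi_0)$ has entries $e^{-2i(l-l')\phi_0}$ and rank one. So $\mathsf T(f_{2m})$ has rank at most $S<m+1$. The matrix $\mathsf T(f^\circ_{2m})$ is a multiple of the identity, by a factor of modulus at least $|c_m|$. Evaluating on the kernel of $\mathsf T(f_{2m})$ gives
\[
|c_m|\le\|\mathsf T(h_{2m})\|_{\mathrm{op}}\le(m+1)4^m\sup_{|x|=1}|h_{2m}(x)| .
\]
Together with \eqref{eq:cauchy}, this proves the lemma.
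\end{proof}

\subsection{Proof of Theorem~\ref{thm:D}}
A population minimizer satisfies $f_\mu=f^\circ$ by \eqref{eq:growth}. Lemma~\ref{lem:ring} then gives (i).

For (ii), with probability $1-o(1/n)$ we have $\|y\|_{L^2(\rho_n)}+1\le Y$. Every empirical minimizer $\mu$ then has $f_\mu\in\calC$. Apply the sub-Gaussian Hoeffding inequality on a $1/n$-net of $\calC$ from Lemma~\ref{lem:apriori}. With probability $1-o(1/n)$, the empirical and population loss terms differ by at most $n^{-1/4}$ on all of $\calC$. Comparing $\mu$ with $\mu^\circ$ in \eqref{eq:growth} gives $\|f_\mu-f^\circ\|_{L^2(\rho_X)}^2\le4n^{-1/4}$. Lemma~\ref{lem:ring} now gives $\#\supp\mu\ge c\log n$. \qed

\section{Open problems and outlook}\label{sec:open}

\subsection{The exponent}
For $d\ge2$, the worst-case dictionary size lies between constant multiples of $\log n$ and $(\log n)^{8(d+1)^2}$. The correct exponent is open. So is the dependence on $\lambda$ when the weight decay vanishes with $n$.

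\subsection{Other activations}
We used that $\tanh$ is bounded, odd and holomorphic in a strip, and Lemma~\ref{lem:ident} uses its poles. For GELU or softplus one would need a replacement for that lemma, and also control of neurons with very large weights.

\subsection{Deep networks}
In two layers, the other neurons affect a given neuron only through an additive term in the residual. This is why a coarse net of $\calC$ suffices. In a deep network they also change the features, and hence the badly conditioned matrices $M_z$. Our proof does not cover that case.

\appendix

\section{Auxiliary results from algebraic geometry and analysis}\label{app:aux}

\paragraph{(A1) Rouch\'e and B\'ezout \citep{gh,fulton}.}
Let $U\subset\CC^p$ be bounded and open. Let $G_0,G_1$ be $\CC^p$-valued maps, holomorphic near $\overline U$, with $|G_1-G_0|<|G_0|$ on $\partial U$. Then both have finitely many zeros in $U$, each of multiplicity at least one, and their total multiplicities agree. The isolated zeros of a polynomial map $\CC^p\to\CC^p$ of degree at most $\ell$ have total multiplicity at most $\ell^p$.

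\paragraph{(A2) Polynomial sublevel sets \citep[Proposition~29]{donaldson}.}
For each $m$ there is $C$ with the following property. If $Q$ is a real polynomial of degree at most $\ell$ on $\R^m$, $\ell\ge1$, then $\{|x|\le1,\ Q\le1\}$ is a union of at most $C\ell^C$ sets. Any two points of one such set are joined by a path of length at most $C\ell^C$ in $\{|x|\le1,\ Q\le2\}$.

\paragraph{(A3) Sign patterns on a variety \citep{bpr}.}
Let $Z\subset\R^m$ be a real algebraic set of dimension at most $q$, defined by polynomials of degree at most $\ell$. A family of $s$ polynomials of degree at most $\ell$ takes at most $\sum_{j=0}^q\binom sj4^j\,\ell(2\ell-1)^{m-1}$ sign patterns in $\{-,0,+\}^s$ on $Z$.

\paragraph{(A4) Polynomial inequalities.}
Let $Q$ have degree at most $\ell$ on $\R^d$. Markov's inequality on the ball states that $\sup_B|\nabla Q|\le\ell^2\sup_B|Q|$ for real $Q$ \citep{kellogg}. The Bernstein--Walsh inequality gives $|Q(x)|\le(C_dL)^\ell\sup_B|Q|$ for complex $Q$, $x\in\CC^d$ and $L\ge\max(1,|x|)$, where $C_d\ge1$.

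\paragraph{(A5) Analytic gradient flows \citep{loj}.}
A bounded gradient trajectory of a real-analytic function on $\R^m$ converges to a critical point.

\section{Proof of quantitative identifiability}\label{app:ident}

We prove Lemma~\ref{lem:ident}. Constants here depend only on $d,R,\omega$. Normalize the largest of the $|c_j|,|e_j|$ to be one. Write $z_j(x)=v_j\cdot\tx$, and let $\calO=i\pi(\Z+\frac12)$ be the zero set of $\cosh$. Note that $|\cosh z|\ge c\min(1,\dist(z,\calO))$.

\subsection{A pole that belongs to only one neuron}
We claim that for each $j$ and each $e\in\CC^p$ there is $x\in\CC^d$ with
\begin{equation}\label{eq:pole}
|x|\le CJ,\qquad z_j(x)\in\calO,\qquad |\cosh z_l(x)|\ge\frac{c\gamma}{J^2}\ \ (l\ne j),\qquad |e\cdot\tx|\ge\frac{c|e|}{J}.
\end{equation}

Write $v_j=(w,b)$ and $L=8J$. Choose $x_0$ uniformly in $B$ and, independently, $\nu$ uniformly in $\{0,\dots,L-1\}$. Put
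\[
x=x_0+\big(i\pi(\nu+\tfrac12)-z_j(x_0)\big)\,\bar w/|w|^2 .
\]
The first two conditions in \eqref{eq:pole} hold. Every $v\in\CC^p$ can be written as $v=\chi v_j+(v^\perp,v^0)$ with $v^\perp\cdot\bar w=0$, and then
\begin{equation}\label{eq:decomp}
v\cdot\tx=v^\perp\cdot x_0+v^0+i\pi\chi(\nu+\tfrac12).
\end{equation}
We will use the elementary slab estimate
\begin{equation}\label{eq:slab}
\PP(|v^\perp\cdot x_0-z|\le t)\le Ct/|v^\perp|\qquad(z\in\CC,\ t>0).
\end{equation}

Take first $v=v_l$ with $l\ne j$. Put $\gamma'=c'\gamma/L$ and $t=c'\gamma'/L$, where $c'$ is a small constant. We show that
\begin{equation}\label{eq:other}
\PP\big(\dist(z_l(x),\calO)\le t\big)\le1/L .
\end{equation}

If $|v^\perp|\ge\gamma'$, fix $\nu$. As $x_0$ varies, \eqref{eq:decomp} comes within $t$ of at most $C$ points of $\calO$. So \eqref{eq:other} follows from \eqref{eq:slab}.

If $|v^\perp|<\gamma'$, we show that the event in \eqref{eq:other} is possible for at most one value of $\nu$. Each such value satisfies
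\[
\dist\big(v^0+i\pi\chi(\nu+\tfrac12),\calO\big)\le2\gamma' .
\]
If there are two, subtraction shows that $\chi$ is within $2\gamma'$ of a rational number with denominator less than $L$. On the other hand, the hypothesis on $|w_l|$ gives $\big||\chi|-1\big|\le1/(4L)+\gamma'/\omega$. The rational number must therefore be $\pm1$. It follows that $v^0$ is within $CL\gamma'$ of $i\pi\Z$. Since $v^0=b_l\mp b+O(\gamma')$ and $|\im(b_l\mp b)|\le1/4$, we get $|v^0|\le CL\gamma'$. Hence $|v_l\mp v_j|\le CL\gamma'<\gamma$, a contradiction. This proves \eqref{eq:other}.

By a union bound, the third condition in \eqref{eq:pole} holds with probability at least $7/8$.

Now take $v=e\ne0$ in \eqref{eq:decomp}. We show that $|e\cdot\tx|\ge c|e|/L$ with probability at least $1/2$. If $|v^\perp|\ge c'|e|$, this follows from \eqref{eq:slab}. If $|\chi|\ge c'|e|/L$, then for each $x_0$ at most one $\nu$ gives $|e\cdot\tx|<\pi|\chi|/2$. In the remaining case $|v^0|\ge|e|/2$, and this term dominates \eqref{eq:decomp}.

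All four conditions thus hold with positive probability, which proves \eqref{eq:pole}.

\subsection{From a complex point to the real ball}
Let $G$ be entire on $\CC^d$ with $|G(x)|\le e^{CJ(1+|x|)}$. Suppose that $|G(x_\ast)|\ge t$, where $0<t\le1$ and $|x_\ast|\le L_0:=CJ$. Then
\begin{equation}\label{eq:propagate}
\sup_B|G|\ge\exp\big(-C(J^2+\log(1/t))\log J\big).
\end{equation}

To see this, let $G_\ell$ be the Taylor polynomial of degree $\ell$. Cauchy's estimates on the ball of radius $3C_dL_0$ bound $|G-G_\ell|$ by $e^{CJ^2}3^{-\ell}$ at $x_\ast$, and by $e^{CJ^2}(3C_dL_0)^{-\ell}$ on $B$. Applying (A4) to $G_\ell$ gives
\[
t\le(C_dL_0)^\ell\sup_B|G|+2e^{CJ^2}3^{-\ell}.
\]
The last term is at most $t/2$ for some $\ell\le C(J^2+\log(1/t))$. This proves \eqref{eq:propagate}.

\subsection{Recovery of the coefficients}
Let $F_1=\sum_jc_j\sigma(z_j)$. The functions
\[
G_1=F_1\prod_l\cosh z_l,\qquad G_2=F\prod_l\cosh^2z_l
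\]
are entire and satisfy the growth bound required for \eqref{eq:propagate}. Both products are at most $e^{CJ}$ in modulus on $B$. At a point where $z_j\in\calO$,
\begin{equation}\label{eq:residue}
|G_1|=|c_j|\prod_{l\ne j}|\cosh z_l|,\qquad |G_2|=|e_j\cdot\tx|\prod_{l\ne j}|\cosh z_l|^2 .
\end{equation}

Put $E_1=\exp(-CJ^2\log J\,\log(2/\gamma))$ with $C$ large. Suppose first that $|e_j|\le E_1/(6J)$ for every $j$. Then some $|c_j|$ equals one, and \eqref{eq:pole}, \eqref{eq:residue} and \eqref{eq:propagate} give $\sup_B|F_1|\ge E_1$. Since $|F-F_1|\le3\sum_j|e_j|$ on $B$, we get $\sup_B|F|\ge E_1/2$.

Otherwise some $|e_j|$ exceeds $E_1/(6J)$. By \eqref{eq:pole} with $e=e_j$, and by \eqref{eq:residue},
\[
|G_2|\ge cJ^{-2}E_1(c\gamma/J^2)^{2J}
\]
at a point of norm at most $CJ$. Then \eqref{eq:propagate} gives $\sup_B|F|\ge\exp(-CJ^2\log^2J\,\log(2/\gamma))$.

In both cases $\sup_B|F|\ge\exp(-CJ^3\log(2/\gamma))$. \qed

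\begin{thebibliography}{99}\small
\bibitem[Bach(2017)]{bach} F.~Bach. Breaking the curse of dimensionality with convex neural networks. \emph{J. Mach. Learn. Res.} 18, 2017.
\bibitem[Basu et~al.(2005)]{bpr} S.~Basu, R.~Pollack and M.-F.~Roy. On the Betti numbers of sign conditions. \emph{Proc. Amer. Math. Soc.} 133, 2005.
\bibitem[Chizat(2022)]{chizat} L.~Chizat. Sparse optimization on measures with over-parameterized gradient descent. \emph{Math. Program.} 194, 2022.
\bibitem[Chizat and Bach(2018)]{cb} L.~Chizat and F.~Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. \emph{NeurIPS}, 2018.
\bibitem[de~Dios and Bruna(2020)]{ddb} J.~de~Dios and J.~Bruna. On sparsity in overparametrised shallow ReLU networks. arXiv:2006.10225, 2020.
\bibitem[Donaldson(1996)]{donaldson} S.~K.~Donaldson. Symplectic submanifolds and almost-complex geometry. \emph{J. Differential Geom.} 44, 1996.
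\bibitem[Duval and Peyr\'e(2015)]{dp} V.~Duval and G.~Peyr\'e. Exact support recovery for sparse spikes deconvolution. \emph{Found. Comput. Math.} 15, 2015.
\bibitem[Esseen(1966)]{esseen} C.-G.~Esseen. On the Kolmogorov--Rogozin inequality for the concentration function. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete} 5, 1966.
\bibitem[Fefferman(1994)]{fefferman} C.~Fefferman. Reconstructing a neural net from its output. \emph{Rev. Mat. Iberoamericana} 10, 1994.
\bibitem[Fulton(1998)]{fulton} W.~Fulton. \emph{Intersection Theory}, 2nd edition. Springer, 1998.
\bibitem[Griffiths and Harris(1978)]{gh} P.~Griffiths and J.~Harris. \emph{Principles of Algebraic Geometry}. Wiley, 1978.
\bibitem[Kellogg(1928)]{kellogg} O.~D.~Kellogg. On bounded polynomials in several variables. \emph{Math. Z.} 27, 1928.
\bibitem[Liang et~al.(2026)]{ljm} S.~Liang, T.~Jacobs and G.~Mont\'ufar. Implicit bias of SGD in multivariate ReLU networks: effective width collapse. arXiv:2607.03613, 2026.
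\bibitem[{\L}ojasiewicz(1984)]{loj} S.~{\L}ojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. \emph{Seminari di Geometria 1982--1983}, Bologna, 1984.
\bibitem[Luo et~al.(2021)]{lxmz} T.~Luo, Z.-Q.~J.~Xu, Z.~Ma and Y.~Zhang. Phase diagram for two-layer ReLU neural networks at infinite-width limit. \emph{J. Mach. Learn. Res.} 22, 2021.
\bibitem[Maennel et~al.(2018)]{mbg} H.~Maennel, O.~Bousquet and S.~Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367, 2018.
\bibitem[Mei et~al.(2018)]{mei} S.~Mei, A.~Montanari and P.-M.~Nguyen. A mean field view of the landscape of two-layer neural networks. \emph{Proc. Natl. Acad. Sci. USA} 115, 2018.
\bibitem[Pinkus(1999)]{pinkus} A.~Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numerica} 8, 1999.
\bibitem[Rosset et~al.(2007)]{rosset} S.~Rosset, G.~Swirszcz, N.~Srebro and J.~Zhu. $\ell_1$ regularization in infinite dimensional feature spaces. \emph{COLT}, 2007.
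\bibitem[Shevchenko et~al.(2022)]{skm} A.~Shevchenko, V.~Kungurtsev and M.~Mondelli. Mean-field analysis of piecewise linear solutions for wide ReLU networks. \emph{J. Mach. Learn. Res.} 23, 2022.
\bibitem[Warren(1968)]{warren} H.~E.~Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133, 1968.
\bibitem[Xodarev(2026)]{xod} A.~Xodarev. Feature learning in wide neural networks under $\mu$P: identifiability and sparse-dictionary decomposition of the mean-field limit. arXiv:2605.24710, 2026.
\bibitem[Yang and Hu(2021)]{yh} G.~Yang and E.~J.~Hu. Tensor Programs IV: feature learning in infinite-width neural networks. \emph{ICML}, 2021.
\bibitem[Yomdin(1983)]{yomdin} Y.~Yomdin. The geometry of critical and near-critical values of differentiable mappings. \emph{Math. Ann.} 264, 1983.
\end{thebibliography}
\end{document}
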